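# Gaussian Regularized Least-Squares at Growing Polynomial Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Lippert and Rifkin proved that, for fixed generic data and fixed $k$, Gaussian regularized least-squares (RLS) with $\lambda=\sigma^{-(2k+1)}$ converges to the least-squares polynomial of degree $k$ as $\sigma\to\infty$. We determine how large $\sigma$ must be when the data and the degree vary too. On a line, RLS lies within $O(R^2/\sigma^2)$ of an explicit polynomial smoother, with one constant for all data of radius $R$, all degrees and all $\lambda$. For data filling a convex body in dimension $d\ge2$, there is instead a sharp exponential threshold $\sigma=\kappa^k$. Above it RLS can recover the polynomial fit uniformly, and below it no choice of $\lambda$ does. The constant $\kappa>1$ is determined by the ellipses that fit in the body. It is $\sqrt2$ for a ball and $\sqrt d$ for a cube.

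## 1 Introduction

From labelled points $(x_1,y_1),\dots,(x_n,y_n)$ with $x_i\in\mathbb R^d$, RLS produces the function $\hat f$ minimizing
$$\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2+\lambda\|f\|_K^2 .$$
We take $\|\cdot\|_K$ to be the reproducing kernel Hilbert space (RKHS) norm of the kernel $\exp(-|x-x'|^2/2\sigma^2)$. Let $\hat p$ be the least-squares polynomial of degree at most $k$. The theorem of Lippert and Rifkin [11] says that $\hat f\to\hat p$ pointwise when the data are generic, $\lambda=C\sigma^{-(2k+1)}$ and $\sigma\to\infty$.

This suggests that one wide kernel, swept over $\lambda$, yields the polynomial fits of successive degrees. A limit taken at fixed data and fixed degree cannot say how many degrees are obtained, or how accurately. We answer these questions in three steps.

- For arbitrary data, Theorem 1 gives matching upper and lower bounds at finite $\sigma$, with numerical constants.
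- On a line, Theorem 2 removes every condition on the data and the degree. With the best $\lambda$, the worst-case error in the fitted values has exact order $R/(\sigma\sqrt{k+1})+R^2/\sigma^2$.
- Our main result, Theorem 3, concerns data filling a convex body. Let $\sigma=s^k$ with $s>1$. If $s>\kappa$, the best attainable uniform error is $(\kappa/s)^{k+o(k)}$. If $s<\kappa$, the error is at least $1/(3d+1)-o(1)$ for every $\lambda$.

Our approach is to compare the size of a polynomial on the data with the RKHS norm needed to represent it. We never expand the kernel matrix in powers of $1/\sigma$.

The closest earlier results keep the data and degree fixed. Lippert and Rifkin [12] extended their theorem to convex losses and to the transitions $\lambda\asymp\sigma^{-2k}$. Barthelmé, Amblard, Tremblay and Usevich [2] treated regression with general radial kernels and found the limiting path in $\lambda$. Theorem 2 makes that description uniform for the Gaussian. The limiting eigenvalues are studied in [3] and, for degenerate data, in [7]. The interpolation case goes back to [8, 13]. In a different regime, [10] obtains polynomial behavior at fixed degree for random data of growing dimension. We take the use of inscribed ellipses from pluripotential theory [4, 5].

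## 2 Notation and definitions

**Definition 1 (the smoother).** The data satisfy $|x_i|\le R$, where $R>0$, and $\varepsilon=R^2/\sigma^2$. RLS commutes with translations, so any origin may be used. We give $\mathbb R^n$ the inner product $\langle y,y'\rangle=\frac1n\sum y_iy_i'$, and write $\|\cdot\|$ for its norm and for the operator norm. In these expressions a function stands for its vector of values on the data. With $K$ equal to $1/n$ times the kernel matrix, the fitted values of RLS are $Sy$, where
$$S=K(K+\lambda I)^{-1}.$$

Let $\Pi_j$ be the polynomials of degree at most $j$, with $\Pi_{-1}=\{0\}$, and let $H_j$ be the homogeneous polynomials (forms) of degree $j$. The supremum norm on a set $E$ is $\|\cdot\|_E$.

**Definition 2 (Fock norms).** For a form $h=\sum h_Ix^I$ put $[h]^2=\sum I!\,|h_I|^2$. For $f=\sum_jf_j$ with $f_j\in H_j$ put
$$\|f\|_\sigma^2=\sum_j\sigma^{2j}[f_j]^2 .$$

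This is the RKHS norm of the kernel $e^{x\cdot x'/\sigma^2}$. With $N(x)=e^{-|x|^2/2\sigma^2}$, the map $f\mapsto Nf$ is an isometry onto the Gaussian RKHS. We use the standard facts [1] that, for $z\in\mathbb C^d$,
$$|f_j(z)|\le\frac{[f_j]\,|z|^j}{\sqrt{j!}},\qquad |f(z)|\le\|f\|_\sigma e^{|z|^2/2\sigma^2},\qquad \|f\|_1^2=\pi^{-d}\int_{\mathbb C^d}|f|^2e^{-|z|^2}.\tag{1}$$

## 3 Orthogonal polynomial spaces

Let $P_j$ be the orthogonal projection of $\mathbb R^n$ onto the values of $\Pi_j$, and let $Q_j=P_j-P_{j-1}$. The fitted values of $\hat p$ are $P_ky$.

Let $M_j$ be the largest singular value of $Q_j:(H_j,[\cdot])\to\mathbb R^n$. If $Q_j\ne0$, let $m_j$ be the smallest nonzero one. For a compact set $E$ in the ball $|x|\le R$, let $M_j(E)$ and $m_j(E)$ be the maximum and minimum of the uniform distance $\operatorname{dist}_E(h,\Pi_{j-1})$ over $h\in H_j$ with $[h]=1$.

Call $H_j$ *$(s,t)$-reducible* if each $h\in H_j$ admits $p\in\Pi_{j-1}$ with $\|h-p\|\le s[h]$ and $\|p\|_\sigma\le t\sigma^j[h]$.

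**Lemma 1.** *If $H_{j-1}$ is $(s,t)$-reducible, then $H_j$ is $(sR/\sqrt j,\,t)$-reducible. The same holds with $\|\cdot\|_E$ in place of $\|\cdot\|$.*

*Proof.* For $h\in H_j$ we have $h=\frac1j\sum_ax_a\partial_ah$ and $\sum_a[\partial_ah]^2=j[h]^2$, where $a$ runs over the coordinates. Multiplication by $x_a$ is adjoint to $\partial_a$ for $[\cdot]$. Working degree by degree, it follows that
$$\Big\|\sum_ax_ap_a\Big\|_\sigma^2\le j\sigma^2\sum_a\|p_a\|_\sigma^2\qquad(p_a\in\Pi_{j-1}).$$
Let $p_a$ be the polynomial supplied for $\partial_ah$, and put $p=\frac1j\sum x_ap_a$. The display gives the bound on $\|p\|_\sigma$. The other bound follows from the pointwise inequality $|h-p|^2\le R^2j^{-2}\sum_a|\partial_ah-p_a|^2$. ∎

**Corollary 1.** *We have $M_j\le RM_{j-1}/\sqrt j$ and*
$$\operatorname{dist}(f,\Pi_k)\le e^{\varepsilon/2}M_{k+1}\sigma^{-k-1}\|f\|_\sigma .$$
*The same statements hold for $M_j(E)$ and $\operatorname{dist}_E$.*

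*Proof.* The first claim is contained in Lemma 1. For the second, apply Cauchy–Schwarz to $\sum_{j>k}M_j[f_j]$ and use the first. ∎

## 4 Bounding the error at finite $\sigma$

We begin with two lemmas on the smoother. Let $S'$ be defined like $S$, but for the kernel $e^{x\cdot x'/\sigma^2}$. Evaluating the corresponding RLS objective at its minimizer gives
$$\langle y,(I-S')y\rangle=\min_f\big(\|y-f\|^2+\lambda\|f\|_\sigma^2\big).\tag{2}$$

**Lemma 2.** $\|S-S'\|\le2\varepsilon$.

*Proof.* Regard $N$ as a diagonal matrix and factor $K=NGN$, as in [11]. Put
$$T=N(I-S)N=\lambda(G+\lambda N^{-2})^{-1}.$$
Since $\|I-N\|\le\varepsilon/2$, we have $\|T-(I-S)\|\le\varepsilon$. Since $I\preceq N^{-2}\preceq e^\varepsilon I$, we have $e^{-\varepsilon}(I-S')\preceq T\preceq I-S'$. ∎

**Lemma 3.** *Let $\eta=\|S-P_k\|$. Then $\lambda\|\hat f\|_K^2\le\eta\|y\|^2$, and $\|(I-S)g\|^2\le\lambda\eta\|g\|_K^2$ for every $g$ in the RKHS.*

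*Proof.* The eigenvalues of $S$ lie in $[0,1]$, within $\eta$ of an endpoint. Hence $\|S(I-S)\|\le\eta$. The first claim follows from $\lambda\|\hat f\|_K^2=\langle y,S(I-S)y\rangle$. For the second, the evaluation map $J$ on the RKHS has $JJ^*=K$, and $(I-S)K(I-S)=\lambda S(I-S)$. ∎

For the rest of this section assume $Q_k\ne0$, and put
$$\alpha=\frac{m_k^2}{\sigma^{2k}},\qquad \beta=\frac{M_{k+1}^2}{\sigma^{2k+2}},\qquad \chi=\max_{j\le k}\frac{M_j}{m_j},\qquad \theta=\frac{\chi R\sqrt{k+1}}\sigma .$$
Let $u_j$ be the least number such that each unit vector in the range of $P_j$ is represented by some $p\in\Pi_j$ with $\|p\|_\sigma\le u_j$. Let $\delta_j$ be the least number such that each $h\in H_j$ admits $p\in\Pi_{j-1}$ with $h-p=Q_jh$ on the data and $\|p\|_\sigma\le\delta_j\sigma^j[h]$.

**Lemma 4.** *If $\theta\le1/4$, then $\delta_j\le4\theta$ for $j\le k+1$, and $u_k^2\le(1+20\theta^2)/\alpha$.*

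*Proof.* The space $H_{j-1}$ is $(M_{j-1},\delta_{j-1})$-reducible. Given $h\in H_j$, take $p$ from Lemma 1 and add to it a representative of $P_{j-1}(h-p)$. With $w_j=M_ju_j\sigma^{-j}$, this gives
$$\delta_j\le\delta_{j-1}+\sqrt{\varepsilon/j}\;w_{j-1}.$$
A unit vector in the range of $Q_j$ equals $Q_jh$ for some $h$ with $[h]\le1/m_j$. By Cauchy–Schwarz,
$$u_j^2\le u_{j-1}^2+(1+\delta_j^2)\sigma^{2j}/m_j^2 .\tag{3}$$
Corollary 1 then gives $w_j^2\le\varepsilon w_{j-1}^2+(1+\delta_j^2)\chi^2$ for $j\le k$.

We have $\delta_0=0$, $w_0=1$ and $\varepsilon\le1/16$. Induction yields $w_j\le2\chi$ for $j\le k$, and $\delta_j\le4\chi\sqrt{\varepsilon j}\le4\theta\le1$ for $j\le k+1$. For $k\ge1$, the inequality $m_k\le RM_{k-1}$ gives $u_{k-1}\le2\theta\sigma^k/m_k$, and (3) finishes the proof. For $k=0$ we have $u_0=\alpha=1$. ∎

**Lemma 5.** *If $\theta\le1/10$, there is a unit vector $\psi$ in the range of $Q_k$ such that, for all $f$,*
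$$\langle\psi,f\rangle^2\le\frac{\alpha}{1-80\theta^2}\|f\|_\sigma^2 .$$

*Proof.* Let $\psi$ be a left singular vector for $m_k$. We first work at the bandwidth $\tau=4\theta\sigma$, for which the parameter $\theta$ equals $1/4$. By Lemmas 4 and 1, at this bandwidth $H_j$ is $(M_kR^{j-k},1)$-reducible for every $j\ge k$.

Let $c_j$ be the norm of $\langle\psi,\cdot\rangle$ on $(H_j,\|\cdot\|_\tau)$, and put $b_j^2=\sum_{i\le j}c_i^2$. Then $c_j=0$ for $j<k$, and $c_k=m_k\tau^{-k}$. For $j>k$,
$$c_j\le b_{j-1}+M_kR^{j-k}\tau^{-j}\le b_{j-1}+c_k\le2b_{j-1}.$$
Thus $c_j^2\le b_j^2\le5^{j-k}c_k^2$. At bandwidth $\sigma$, the squared norm of the functional is
$$\sum_jc_j^2(\tau/\sigma)^{2j}\le\alpha\sum_{i\ge0}(80\theta^2)^i.\qquad∎$$

We can now estimate the error from both sides, without assuming generic data.

**Theorem 1.** *Suppose $Q_k\ne0$ and $\theta\le1/10$. For every $\lambda>0$,*
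$$\Big|\,\|S-P_k\|-\Phi\,\Big|\le80\theta^2\Phi+2\varepsilon,\qquad\text{where}\quad\Phi=\max\Big\{\frac\lambda{\lambda+\alpha},\ \frac\beta{\lambda+\beta}\Big\}.$$

*Proof.* By Lemma 2 it suffices to treat $S'$. Put $a=\|P_ky\|$ and $b=\|y-P_ky\|$. Then
$$\frac{\lambda b^2}{\lambda+e^\varepsilon\beta}\le\langle y,(I-S')y\rangle\le b^2+\frac{\lambda u_k^2}{1+\lambda u_k^2}\,a^2 .$$
For the right inequality, take $f$ in (2) to be the best multiple of a least-norm representative of $P_ky$. For the left, Corollary 1 gives $\|y-f\|\ge b-(e^\varepsilon\beta)^{1/2}\|f\|_\sigma$, and we minimize over $\|f\|_\sigma$. Subtracting $b^2$ and using Lemma 4 gives $\|S'-P_k\|\le(1+20\theta^2)\Phi$.

For the lower bound, the same minimization with Lemma 5 gives
$$\langle\psi,(P_k-S')\psi\rangle\ge(1-80\theta^2)\frac\lambda{\lambda+\alpha}.$$
If $\beta>0$, let $g$ be a unit left singular vector for $M_{k+1}$. By Lemma 4 it has a representative of squared Fock norm at most $(1+16\theta^2)/\beta$. Using its best multiple in (2), we find
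$$\langle g,(S'-P_k)g\rangle\ge(1-16\theta^2)\frac\beta{\lambda+\beta}.\qquad∎$$

For fixed data with $Q_{k+1}\ne0$, the least error is therefore $M_{k+1}/(m_k\sigma)+O(\sigma^{-2})$. It is attained to this order at $\lambda=m_kM_{k+1}\sigma^{-(2k+1)}$.

## 5 The prediction function

Estimates on the fitted values carry over to test points.

**Lemma 6.** *Let $\varepsilon\le1$, and let $E$ be a compact subset of the ball $|x|\le R$ containing the data. Suppose $\|p\|_E\le L\|p\|$ on $\Pi_k$. Put $\eta=\|S-P_k\|$ and $\beta_E=M_{k+1}(E)^2\sigma^{-2k-2}$. Then, with an absolute constant $C$,*
$$\|\hat f-\hat p\|_E\le CL\,(\eta+\varepsilon+\beta_E/\lambda)\,\|y\|.$$

*Proof.* Write $\hat f=N\varphi$. Corollary 1 and Lemma 3 give $p\in\Pi_k$ with
$$\delta:=\|\varphi-p\|_E\le e^{\varepsilon/2}(\eta\beta_E/\lambda)^{1/2}\|y\|\le(\eta+\beta_E/\lambda)\|y\|.$$
Since $\|\hat f\|\le\|y\|$, we have $\|p\|\le2\|y\|+\delta$. On $E$ we have $|\hat f-p|\le\delta+\varepsilon|p|$. Hence
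$$\|\hat f-p\|_E\le\delta+\varepsilon L\|p\|,\qquad\|p-\hat p\|_E\le L\big(\delta+\varepsilon\|p\|+\eta\|y\|\big).$$
Add these bounds, noting that $L\ge1$. ∎

Under the hypotheses of [11], $L$ is finite. So Theorem 1 and Lemma 6 contain that theorem, with rate $O(1/\sigma)$ on compact sets.

## 6 Data on a line

Let $d=1$. Here $\chi=1$, but Theorem 1 still requires $\sigma\ge10R\sqrt{k+1}$. We remove this requirement by choosing an origin that depends on $\lambda$. All implied constants in this section are absolute.

Let $n'$ be the number of distinct data points. Let $\pi_0,\dots,\pi_{n'}$ be the monic orthogonal polynomials of the data, the last of which vanishes on the data. Their zeros lie in the convex hull of the data. For $j<n'$ put $p_j=\pi_j/\|\pi_j\|$. Define
$$\alpha_j=\frac{\|\pi_j\|^2}{j!\,\sigma^{2j}},\qquad\xi_j=\frac{x^j}{\sigma^j\sqrt{j!}},\qquad\tilde\pi_j=\frac{\pi_j}{\sigma^j\sqrt{j!}},$$
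with $\alpha_j=0$ for $j\ge n'$. The $\xi_j$ are orthonormal for $\|\cdot\|_\sigma$. The $\alpha_j$ do not depend on the origin, and $\alpha_j\le\varepsilon\alpha_{j-1}/j$ by Corollary 1.

**Lemma 7.** *Let $\varepsilon\le1/16$ and $k<n'$. Suppose the data lie in $[-2R,2R]$ and the zeros of $\pi_{k+1}$ sum to $0$.*

*(a) For $j\le k+1$ we have $\|\tilde\pi_j\|_\sigma^2\le e^{11\varepsilon(k+2-j)}$.*

*(b) Let $f_+$ be the part of $f$ of degree above $k+1$. For $j\in\{k,k+1\}$ with $j<n'$,*
$$\langle f,p_j\rangle=\sqrt{\alpha_j}\,\big(\langle f,\xi_j\rangle_\sigma+O(\sqrt\varepsilon)\|f_+\|_\sigma\big).$$

*Proof.* Let $z_1,\dots,z_j$ be the zeros of $\pi_j$, let $s_j$ be their sum, and put $W(t)=\prod_i(1-tz_i)$. The three-term recurrence gives $s_{j+1}-s_j=\langle xp_j,p_j\rangle$. Since $s_0=s_{k+1}=0$,
$$|s_j|\le2R\min(j,\,k+1-j).$$
We will use that, for real $s$, the mean of $e^{2s\operatorname{Re}t}$ over a circle $|t|=r$ is at most $e^{s^2r^2}$.

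(a) The case $j=0$ is trivial. Otherwise write $W=\sum a_it^i$ and take $r^2=e/(j\sigma^2)$. Since $(j-i)!/j!\le(e/j)^i$,
$$\|\tilde\pi_j\|_\sigma^2=\sum_ia_i^2\sigma^{-2i}\frac{(j-i)!}{j!}\le\operatorname*{mean}_{|t|=r}|W|^2\le\exp\big(r^2(4R^2j+s_j^2)\big).$$
The last step uses $|1-w|^2\le e^{-2\operatorname{Re}w+|w|^2}$. Now insert $s_j^2\le4R^2j(k+1-j)$.

(b) Put $b_i=\langle x^{j+i},\pi_j\rangle/\|\pi_j\|^2$. The functional $\langle\cdot,p_j\rangle/\sqrt{\alpha_j}$ vanishes on $\Pi_{j-1}$ and takes the value $b_i\sigma^{-i}\sqrt{j!/(j+i)!}$ at $\xi_{j+i}$. Orthogonality of $\pi_j(x)$ to $(\pi_j(z)-\pi_j(x))/(z-x)$, with $z=1/t$, gives
$$\sum_ib_it^i=\Big\langle p_j^2,\ \frac1{(1-tx)W(t)}\Big\rangle .$$
Take $r^2=1/((j+1)\sigma^2)$, so that $2Rr\le1/2$. For $|w|\le1/2$ we have $|1-w|^{-2}\le e^{2\operatorname{Re}w+2|w|^2}$. By Parseval's identity and Jensen's inequality, the squared norm of the functional is at most
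$$\sum_ib_i^2r^{2i}\le\max_{|x|\le2R}\exp\Big(r^2\big(8R^2(j+1)+(s_j+x)^2\big)\Big)\le e^{24\varepsilon}.$$
Its value at $\xi_j$ is $1$. When $j=k$, its value at $\xi_{k+1}$ is $0$, because $x^{k+1}-\pi_{k+1}\in\Pi_{k-1}$. The claim follows. ∎

**Theorem 2.** *There is an absolute constant $C$ such that, for all data in $[-R,R]$ and all $\sigma,\lambda>0$,*
$$\Big\|S-\sum_j\frac{\alpha_j}{\alpha_j+\lambda}\,Q_j\Big\|\le C\,\frac{R^2}{\sigma^2}.$$

*Proof.* Call the sum $S_0$. Both operators have norm at most $1$, so we may assume that $\varepsilon$ is small. Let $k\ge0$ be least with $\alpha_{k+1}<\lambda$. Then $\alpha_j\ge\lambda\varepsilon^{j-k}$ for $j<k$, and $\alpha_j\le\varepsilon\lambda$ for $j>k+1$.

Move the origin to the mean of the zeros of $\pi_{k+1}$. Lemma 7 now applies, and Corollary 1 and Lemma 2 hold with $4\varepsilon$ in place of $\varepsilon$.

Let $\|y\|=1$, $c_j=\langle y,p_j\rangle$ and $y_+=(I-P_{k+1})y$. Write $\sum'$ for the sum over $j\in\{k,k+1\}$ with $j<n'$. Then
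$$\langle y,(I-S_0)y\rangle=V+O(\varepsilon),\qquad V=\|y_+\|^2+{\sum}'\frac{\lambda c_j^2}{\alpha_j+\lambda}.$$
It remains to show that the minimum in (2) is $V+O(\varepsilon)$.

For the upper bound take $f=p+\sum'a_j\tilde\pi_j$, where $p=\sum_{j<k}c_jp_j$ and $a_j=\sqrt{\alpha_j}\,c_j/(\alpha_j+\lambda)$. By Lemma 7(a) and Cauchy–Schwarz,
$$\lambda\|p\|_\sigma^2\le\sum_{j<k}e^{11\varepsilon(k+2-j)}\varepsilon^{k-j}=O(\varepsilon).$$
For $j=k,k+1$, the difference $\tilde\pi_j-\xi_j$ lies in $\Pi_{k-1}$ and has squared Fock norm $O(\varepsilon)$. Since $\lambda a_j^2\le1$, we get $\lambda\|f\|_\sigma^2=\lambda\sum'a_j^2+O(\varepsilon)$. The objective at $f$ is therefore $V+O(\varepsilon)$.

For the lower bound take any $f$, and put $a_j=\langle f,p_j\rangle/\sqrt{\alpha_j}$. Lemma 7(b) and Cauchy–Schwarz give
$${\sum}'a_j^2\le(1+O(\varepsilon))\big(\|f\|_\sigma^2-\tfrac12\|f_+\|_\sigma^2\big).$$
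Corollary 1 gives $\|(I-P_{k+1})f\|=O(\sqrt{\varepsilon\lambda})\|f_+\|_\sigma$, and so
$$\|y_+-(I-P_{k+1})f\|^2\ge\|y_+\|^2-O(\varepsilon)-\tfrac\lambda2\|f_+\|_\sigma^2 .$$
The objective is thus at least
$$\|y_+\|^2-O(\varepsilon)+(1-O(\varepsilon)){\sum}'\big((c_j-\sqrt{\alpha_j}a_j)^2+\lambda a_j^2\big)\ge V-O(\varepsilon).\qquad∎$$

**Corollary 2.** *For all $k\ge0$ and all $\sigma\ge C_0R$, where $C_0$ is absolute,*
$$\sup_{\text{data in }[-R,R]}\ \inf_{\lambda>0}\|S-P_k\|\ \asymp\ \frac R{\sigma\sqrt{k+1}}+\frac{R^2}{\sigma^2}.$$

*Proof.* For $k<n'$ we have $\inf_\lambda\|S_0-P_k\|=\sqrt{\alpha_{k+1}}/(\sqrt{\alpha_k}+\sqrt{\alpha_{k+1}})$. For $k\ge n'$ the infimum is $0$. This gives the upper bound.

For the lower bound take $n\ge k+3$ Chebyshev nodes. They are symmetric, so Lemma 7 applies, and $\|\pi_{j+1}\|\ge\frac R2\|\pi_j\|$ for $j\le k+1$. Fix $\lambda$ and put $\eta=\|S-P_k\|$. Theorem 2 gives $\eta\ge\frac14\sqrt{\varepsilon/(k+1)}-C\varepsilon$. It therefore suffices to prove $\eta\gtrsim\varepsilon$, and we may assume $\eta\le1/4$.

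Let $N\varphi$ be the RLS solution for $y=p_k$. By Lemmas 3 and 7(b),
$$\tfrac12\le\langle N^{-1}p_k,Sp_k\rangle=\langle p_k,\varphi\rangle\le(2\alpha_k\eta/\lambda)^{1/2},$$
so $\lambda\le8\eta\alpha_k$. Lemma 7(a) gives $\|Np_k\|_K^2\le2/\alpha_k$, so Lemma 3 gives $\|(I-S)Np_k\|\le4\eta$. Hence
$$5\eta\ge|\langle Np_k,p_{k+2}\rangle|\ge\frac{\langle x^2p_k,p_{k+2}\rangle}{2\sigma^2}-\frac{\varepsilon^2}8\ge\frac{\varepsilon-\varepsilon^2}8.\qquad∎$$

## 7 Taking the $k\to\infty$ limit

Fix a convex body $E\subset\mathbb R^d$, that is, a compact convex set with nonempty interior, inside the ball $|x|\le R$. Constants may now depend on $E$. The product $w\cdot z$ on $\mathbb C^d$ is bilinear, and $\nu=3d+1$.

**Definition 3 (inscribed ellipses).** Let $\mathcal C$ be the set of $c\in\mathbb C^d$ for which some ellipse
$$x(\zeta)=x_0+c\zeta+\bar c\zeta^{-1},\qquad|\zeta|=1,\quad x_0\in\mathbb R^d,$$
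lies in $E$. Let $r_+=\max_{\mathcal C}|c|$, and let $r_-$ be the radius of the largest ball about $0$ in $\mathcal C$. Put
$$\kappa=r_+/r_- .$$

An ellipse with semi-axes $a,b\ge0$ has $|c|=\frac12\sqrt{a^2+b^2}$. So $\kappa$ compares the largest size at which *some* ellipse fits in $E$ with the largest size at which *every* ellipse fits after translation. The set $\mathcal C$ appears in pluripotential theory as the Robin indicatrix [5].

This set is compact, convex and invariant under unimodular scalars. Consequently $\omega(w)=\max_{c\in\mathcal C}|w\cdot c|$ has minimum $r_-$ and maximum $r_+$ on the unit sphere of $\mathbb C^d$.

If a complex polynomial $p$ has leading form $h$ of degree $j$, then $h(c)$ is the coefficient of $\zeta^j$ in $p(x(\zeta))$. Therefore
$$|h(c)|\le\|p\|_E\qquad(c\in\mathcal C).\tag{4}$$
The next lemma is a converse, modelled on the classical Faber polynomials. Related $j$th-root asymptotics are in [4].

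**Lemma 8.** *Fix a unit vector $w\in\mathbb C^d$. For $j\ge1$ there are complex polynomials $F_j$ with leading form $(w\cdot x/\omega(w))^j$ such that*
$$\|F_j\|_E\le\nu,\qquad\|F_j\|_1\le\omega(w)^{-j}\sqrt{j!}\;e^{o(j)}.$$

*Proof.* Let $\mathcal A$ be the cone of real affine functions that are nonnegative on $E$. Let $\mathcal U$ be the set of finite sums $2\sum\zeta_i\nabla\ell_i$ with $\ell_i\in\mathcal A$, $\sum\ell_i=1$ and $|\zeta_i|=1$. It is convex and contains $0$. Carathéodory's theorem for cones, applied to the vectors $(\ell_i,\zeta_i\nabla\ell_i)\in\mathbb R^{3d+1}$, shows that $\nu$ terms suffice. In particular $\mathcal U$ is compact.

We claim that $u=w/\omega(w)$ lies in $\mathcal U$. Otherwise some $c$ satisfies $\operatorname{Re}(u\cdot c)>1$ and $\operatorname{Re}(v\cdot c)\le1$ for all $v\in\mathcal U$. Then $c\notin\mathcal C$, so the inequalities
$$\ell(x_0)\ge2|\nabla\ell\cdot c|\qquad(\ell\in\mathcal A)$$
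have no common solution $x_0$. By compactness, finitely many of them have none. Farkas' lemma gives $\ell_i\in\mathcal A$ whose sum is a constant smaller than $2\sum|\nabla\ell_i\cdot c|$. That constant is positive, since otherwise every $\ell_i$ would vanish identically. Normalizing and choosing the phases $\zeta_i$ produces $v\in\mathcal U$ with $v\cdot c>1$, a contradiction.

So write $u=2\sum_{i=1}^\nu\zeta_i\nabla\ell_i$ as above, and set
$$\prod_{i=1}^\nu(\zeta+\zeta_i)\cdot\sum_{i=1}^\nu\ell_i(x)\frac{\zeta-\zeta_i}{\zeta+\zeta_i}=\zeta^\nu-b_1(x)\zeta^{\nu-1}+b_2(x)\zeta^{\nu-2}-\cdots .$$
Each $b_i$ is affine, and $b_1=u\cdot x+\text{const}$. Let $F_j(x)$ be the sum of the $j$th powers of the roots in $\zeta$. By Newton's identities, $F_j$ is $b_1^j$ plus a combination of products of fewer than $j$ of the $b_i$. It thus has the required leading form.

For $x\in E$ and $|\zeta|>1$, the sum on the left has positive real part. All roots then lie in the closed unit disc, so $|F_j(x)|\le\nu$.

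At a complex point $z$, a root with $|\zeta|\ge1$ satisfies $|\zeta|\le|b_1(z)|+C(1+|z|)/|\zeta|$. Hence, for each $\delta>0$, all roots satisfy $|\zeta|\le(1+\delta)|u|(|z|+C_\delta)$. The integral in (1) and Minkowski's inequality give
$$\|F_j\|_1\le\nu(1+\delta)^j|u|^j\Big(\Big(\tfrac{(j+d-1)!}{(d-1)!}\Big)^{1/2j}+C_\delta\Big)^j=(1+\delta)^j|u|^j\sqrt{j!}\,e^{o(j)}.$$
Since $\delta$ is arbitrary, the lemma follows. ∎

**Lemma 9.** *With $D_j=\dim H_j$, for $j\ge1$,*
$$\frac{r_+^j}{\sqrt2}\le\sqrt{j!}\,M_j(E)\le\nu\sqrt{D_j}\,r_+^j,\qquad\frac{r_-^j}{\sqrt{D_j}}\le\sqrt{j!}\,m_j(E)\le\sqrt2\,\nu\,r_-^j .$$

*Proof.* For unit $w$, the form $(w\cdot x)^j$ has $[\cdot]^2=j!$. By (4) and Lemma 8, its uniform distance from the complex polynomials of lower degree is between $\omega(w)^j$ and $\nu\omega(w)^j$. Splitting it into real and imaginary parts, for the two extreme choices of $w$, gives the first and last inequalities.

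For normalized measure on the complex unit sphere and $h\in H_j$, integration of monomials gives
$$\int|h(w)|^2dw=\frac{[h]^2}{j!\,D_j},\qquad h(x)=D_j\int h(w)(\bar w\cdot x)^j\,dw .$$
These identities and the triangle inequality give the upper bound on $M_j(E)$. The first identity and (4), applied on the sphere $|c|=r_-$, give the lower bound on $m_j(E)$. ∎

From now on the data, $\sigma$ and $\lambda$ all depend on $k$.

**Definition 4.** The data *fill* $E$ if they lie in $E$, $n=e^{o(k)}$, and $\|p\|_E\le e^{o(k)}\|p\|$ uniformly over $p\in\Pi_{2k}$.

This is essentially the weakly admissible mesh condition of [6]. Fekete points for $\Pi_{2k}$ satisfy it. By Markov's inequality for polynomials, so do any $e^{o(k)}$ points with covering radius $o(k^{-2})$. With probability tending to one, this includes $k^{2d+1}$ independent uniform points.

Define
$$\Delta=\sup_{\max_i|y_i|\le1}\|\hat f-\hat p\|_E,\qquad A=\frac{r_-^{2k}}{k!\,\sigma^{2k}},\qquad B=\frac{r_+^{2k}}{k!\,\sigma^{2k+2}},\qquad q=\max\Big\{\frac\lambda A,\frac B\lambda\Big\}.$$
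The minimum of $q$ over $\lambda$ is $\kappa^k/\sigma$, attained at
$$\lambda^*=\frac{(r_+r_-)^k}{k!}\,\sigma^{-(2k+1)}.$$

**Theorem 3.** *Suppose the data fill $E$ and $\sigma\to\infty$ as $k\to\infty$.*

*(i) If $\liminf\sigma^{1/k}>\kappa$, then $e^{-o(k)}\min(q,1)\le\Delta\le e^{o(k)}q$, uniformly in $\lambda$. In particular*
$$\inf_\lambda\Delta=\frac{\kappa^k}{\sigma}\,e^{o(k)},$$
*and $\lambda^*$ attains this rate.*

*(ii) If $\liminf q^{1/k}>1$, then $\liminf\Delta\ge1/(3d+1)$. In particular, if $\limsup\sigma^{1/k}<\kappa$, this lower bound holds for every sequence $\lambda$.*

*Proof.* (i) For $j\le k+1$, the numbers $m_j,M_j$ are within a factor $e^{o(k)}$ of $m_j(E),M_j(E)$. By Lemma 9,
$$\alpha=Ae^{o(k)},\qquad\beta=Be^{o(k)},\qquad\beta_E=Be^{o(k)},\qquad\chi\le\kappa^ke^{o(k)}.$$
So $\theta\to0$ and $\Phi=\min(q,1)e^{o(k)}$. Since $q\ge1/\sigma$ and $\sigma$ grows exponentially, $\varepsilon=o(\Phi)$. Theorem 1 gives $\|S-P_k\|\sim\Phi$. The upper bound follows from Lemma 6, and the lower bound from $\Delta\ge\|S-P_k\|/\sqrt n$.

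(ii) We may use complex labels. Indeed, $\hat f(x)-\hat p(x)$ is a combination of the $y_i$ with real coefficients, so $\|\hat f-\hat p\|_E\le\Delta\max|y_i|$ still holds. Write $\hat f=N\varphi$. There is $\delta>0$ such that each large $k$ falls under one of two cases.

*Case 1: $\lambda\ge e^{\delta k}A$.* Here RLS loses a polynomial of degree $k$.

Choose a unit $w$ with $\omega(w)=r_-$, let $F=F_k$, and set $y_i=F(x_i)$. Then $\hat p=F$. Comparing the RLS objective with its value at $0$ gives $\|\varphi\|_\sigma\le\nu/\sqrt\lambda$.

Take an ellipse $x(\zeta)$ in $E$ with $c=r_-\bar w$. The coefficient of $\zeta^k$ in $F(x(\zeta))$ is $1$. On the circle $|\zeta|=\sigma\sqrt k/r_-$ we have $|x(\zeta)|\le\sigma\sqrt k+C$. By Cauchy's estimate and (1), the coefficient of $\zeta^k$ in $\varphi(x(\zeta))$ has modulus at most
$$\Big(\frac{r_-}{\sigma\sqrt k}\Big)^ke^{k/2+O(\sqrt k)}\|\varphi\|_\sigma\le e^{o(k)}\sqrt{A/\lambda}\to0 .$$
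Therefore $1-o(1)\le\|\varphi-F\|_E\le e^{\varepsilon/2}\nu(\Delta+\varepsilon)$, and $\Delta\ge1/\nu-o(1)$.

*Case 2: $\lambda\le e^{-\delta k}B$.* Here RLS retains a polynomial of degree $k+1$.

Choose a unit $w$ with $\omega(w)=r_+$, let $F=F_{k+1}$, and set $y_i=N(x_i)F(x_i)$. By Lemma 8,
$$\|F\|_\sigma^2\le\sigma^{2k+2}\|F\|_1^2\le e^{o(k)}/B.$$
Put $g=F-\varphi$. Comparing the objective at $\hat f$ and at $NF$ gives
$$\|Ng\|^2+\lambda\|\varphi\|_\sigma^2\le\lambda\|F\|_\sigma^2 .$$
Hence $\|g\|\le e^{-\delta k/2+o(k)}$ and $\|g\|_\sigma\le2\|F\|_\sigma$. By (1), the part of $g$ of degree above $2k$ is bounded on $E$ by
$$\|g\|_\sigma\Big(\sum_{j>2k}\frac{\varepsilon^j}{j!}\Big)^{1/2}\le\frac{C^k}{\sqrt{k!}}.$$
Applying Definition 4 to the remaining part shows that $\|g\|_E\to0$. Thus $\|\hat f-F\|_E\to0$.

On the other hand, $F-\hat p$ has the same leading form as $F$, so (4) gives $\|F-\hat p\|_E\ge1$. Therefore $\nu\Delta\ge1-o(1)$. ∎

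## 8 Computing the threshold

Definition 3 gives the following values directly.

| $E$ | Condition for an ellipse to fit | $r_-$ | $r_+$ | $\kappa$ |
|---|---|---|---|---|
| Unit ball, $d\ge2$ | major semi-axis at most $1$ | $\frac12$ | $\frac1{\sqrt2}$ | $\sqrt2$ |
| $[-1,1]^d$ | $\max_a\lvert c_a\rvert\le\frac12$ | $\frac12$ | $\frac{\sqrt d}2$ | $\sqrt d$ |
| Simplex $\{x\in\mathbb R_{\ge0}^{d+1}:\sum x_a=1\}$ | $\sum c_a=0$, $\sum\lvert c_a\rvert\le\frac12$ | $\frac1{2\sqrt{d+1}}$ | $\frac1{\sqrt8}$ | $\sqrt{\frac{d+1}2}$ |

An interval has $\kappa=1$. No other convex body does.

**Proposition 1.** *If $d\ge2$, then $\kappa>1$. If $E$ is also centrally symmetric, then $\kappa\ge\sqrt2$.*

*Proof.* A real vector $c$ describes a segment of length $4|c|$. So $4r_-$ is at most the minimal width of $E$, and $4r_+$ is at least its diameter. A symmetric body of minimal width $2\rho$ contains a circle of radius $\rho$. This gives $r_+\ge\rho/\sqrt2$ and proves the second claim.

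For the first claim, only bodies of constant width remain. Take the width to be $1$; we must show $r_+>1/4$. We use three standard facts [9]:

- $E$ is the intersection of the unit balls centered at its points.
- If $v$ is an outer unit normal at $z\in\partial E$, then $z-v\in E$.
- The circumradius $\rho$ is less than $1/\sqrt2$ (Jung's theorem).

Put the circumcenter at $0$, and choose $z=\rho v_0\in E$ with $|v_0|=1$. The ball of radius $1-\rho$ about $0$ lies in $E$. Each outer unit normal $v$ at $z$ satisfies $|z-v|\le\rho$, so $v\cdot v_0\ge1/(2\rho)>1/\sqrt2$. For a unit vector $v_1\perp v_0$, the directions $-v_0\pm v_1$ therefore point from $z$ into the interior of $E$.

Use the plane coordinates $(s,t)\mapsto z+(s-1)v_0+tv_1$. In this plane, $E$ contains the disc with center $(1-\rho,0)$ passing through $(0,0)$. It also contains the wedge $|t|\le1-s$ near $(1,0)$, and a neighborhood of the open segment between these two points.

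For $a<1/2$, consider the ellipse with center $(a,0)$ and semi-axes $a$ and $b=\sqrt{1-2a}$. It lies in the wedge, because $a+\sqrt{a^2+b^2}=1$. It also satisfies $t^2\le2b^2s/a$. For $a$ near $1/2$, its left end is therefore in the disc and its middle is close to the segment, so it lies in $E$. It has $|c|=(1-a)/2>1/4$. ∎

## 9 Discussion

On a line, one large bandwidth reproduces the fitted values of every degree as $\lambda$ varies. For data filling a convex body in higher dimension, uniform recovery of the fit ends at degree $(1+o(1))\log\sigma/\log\kappa$. Beyond that degree, some polynomials of degree $k+1$ are penalized less, relative to their size on $E$, than some polynomials of degree $k$.

The constant in $\lambda=C\sigma^{-(2k+1)}$ has no effect on the fixed-degree limit, but it matters once $k$ grows. With $C=1$ we have $q\ge k!/(r_-^{2k}\sigma)$. By Theorem 3(ii), this choice fails for $\sigma=s^k$ whatever the value of $s>1$, whereas $\lambda^*$ succeeds for every $s>\kappa$.

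Our lower bounds concern worst-case labels, and particular labels may be fitted well below the threshold. We have not resolved the critical window $\sigma=\kappa^ke^{o(k)}$, nor treated losses other than the square loss.
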